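\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\P{{\mathcal P}}
\def\C{{\mathcal C}}
\def\G{{\mathcal G}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\hmu{{\hat\mu}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Value Iteration without Convexity or Regularization for Typical Weakly Coupled Mean-field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The contraction theory of value iteration for stationary mean-field games rests on strong convexity in the action or on strong regularization. We show that typical weakly coupled games need neither. We consider bounded costs and transition probabilities that satisfy a minorization condition, under the discounted and the average cost criteria, and add to the cost a random function of size $\sigma$, drawn once. Let $\lambda$ measure the Lipschitz dependence of the model on the population. With probability at least $1-C\lambda/\sigma$, the resulting game has a unique equilibrium, its policy is deterministic, and unmodified value iteration converges to it geometrically from every initial point. We prove this in two settings. For finite models with independent exponential perturbations, the bound is independent of the number of states if the population enters only the cost. If it also enters the transitions, with summable entrywise Lipschitz constants, the dependence is logarithmic. For Polish state spaces, compact action sets in $\R^d$, and transition densities satisfying a domination and compactness condition, a finite-dimensional perturbation suffices. The order $\lambda/\sigma$ is optimal in both settings.
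\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

In this paper, we study the value iteration algorithm of Anahtarci, Kariksiz, and Saldi \cite{AKS20} for games in which the best response may be discontinuous. The algorithm updates a $Q$-function and a state distribution together. In \cite{AKS20}, this update is shown to be a contraction when the coupling is weak and the Bellman objective is strongly convex in the action. The second hypothesis excludes finite action sets, and it excludes the nonconvex objectives that nonlinear dynamics readily produce. It cannot simply be deleted, because arbitrarily weak congestion can rule out deterministic equilibria. We prove that such failures are rare: their probability is at most proportional to the strength of the coupling.

To describe a typical game, we fix an arbitrary bounded cost and add a random function of the state and the action. This function is drawn once and is common to all agents, so it does not smooth the best response. We say that value iteration \emph{solves} a game if the equilibrium is unique and deterministic and the iterates converge to it geometrically from every initial point, however ties are broken. Suppose that the transition probabilities have a common minorant of mass $\delta>0$. Our results hold for the average cost and for every discount factor, with the same constants.

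The first result, Theorem~\ref{finite}, concerns finite models. Suppose that the population enters only the cost, with Lipschitz constant $L_c$ in total variation, and that each state-action pair receives an independent exponential cost with mean $\sigma$. Then value iteration solves the game with probability at least
\begin{align}
1-C\,\frac{|\sA|\,L_c}{\delta^3\,\sigma}, \nonumber
\end{align}
where $\sA$ is the action set and $C$ is an absolute constant. The number of states does not appear. The theorem also allows population-dependent transitions with summable entrywise Lipschitz constants, at the price of a logarithm of the number of states. By comparison, the elementary argument that makes the best response constant takes a union bound over states, and so requires the coupling to vanish as the model grows.

The second result, Theorem~\ref{polish}, concerns Polish state spaces, compact action sets in $\R^d$, and population-dependent transitions whose densities satisfy a domination and compactness condition. The cost need only be measurable in the state and continuous in the action. We add a random linear price on the action and a random piecewise constant state cost, and the failure probability is again linear in the coupling. The exceptional set can nevertheless contain an open dense set (Example~\ref{ex-dense}), so the conclusion is one about measure and has no topological counterpart.

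Mean-field games originate in the work of Huang, Malham\'e, and Caines \cite{HMC06} and of Lasry and Lions \cite{LL07}. In discrete time, equilibria exist under mild conditions \cite{SBR18,Wie20}, but computing stationary ones is PPAD-complete in general \cite{YGH24}. Some algorithms exploit structure such as monotonicity \cite{HS19} or strategic complementarity \cite{AJ13}. Without such structure, the main tool has been contraction. Reference \cite{GHXZ19} assumes a Lipschitz best response, and \cite{AKS20,AKS23a} derive one from strong convexity. For finite games with a finite horizon, Cui and Koeppl \cite{CK21} show that the unregularized fixed-point operator is either constant or not Lipschitz. Accordingly, \cite{CK21,AKS23b,AB26} add a regularizer that is strong relative to the coupling, and \cite{ASAK26} does so for the average reward under minorization. The resulting fixed points are in general not equilibria of the unregularized game.

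Our theorems leave the algorithm unchanged and yield exact equilibria of the sampled game. To our knowledge, they are the first to obtain its global geometric convergence from weak coupling and a random choice of the cost, uniformly in the number of states or on a continuous state space. They describe most games, and they are not a method for approximating a prescribed one. They also do not contain the results of \cite{AKS20}, which allow unbounded costs and Wasserstein-Lipschitz kernels and need no minorization in the discounted case.

The proofs use a margin condition: the mass of agents within $r$ of indifference is $O(r)$ at every scale. Such conditions are familiar in classification \cite{MT99} and in Markov decision processes \cite{Far11}, and dispersion of agents is a known source of uniqueness in economics \cite{HVW00}. There they are hypotheses. Here the condition must be proved at an equilibrium that depends on the perturbation, and a union bound over scales diverges. Our viewpoint is that of smoothed analysis \cite{ST04}, which \cite{LS26} applies to value iteration in deterministic zero-sum games. In the finite case, we borrow the conditioning argument behind isolation lemmas \cite{MVV87,BV06} and the shifting of exponential variables from \cite{KV05}. In the Polish case, we adapt the covering proof of the Hardy--Littlewood maximal inequality and the fact that monotone maps have bounded variation \cite{AA99}.

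Section~\ref{model} describes the model. Section~\ref{vi} states the algorithm, and Section~\ref{margin} reduces its failure to a violation of the margin condition at a single scale. Sections~\ref{sec-finite} and \ref{sec-polish} bound the probability of this event for finite and for Polish state spaces. Section~\ref{examples} shows that the bounds have the right order, and Section~\ref{conc} concludes.

\smallskip

\noindent\textbf{Notation.}
We write $\P(\sX)$ for the Borel probability measures on $\sX$ and $|\cdot|$ for the Euclidean norm or the cardinality. The span of a bounded function is $\spn(u)=\sup u-\inf u$. For a signed measure $\nu$ of total mass zero, $\|\nu\|=\sup_B|\nu(B)|$, so that $|\int u\,d\nu|\le\spn(u)\|\nu\|$. For $Q:\sX\times\sA\to\R$, we put
$$Q_{\min}(x)=\inf_a Q(x,a),\qquad [Q]=\sup_x\Lip Q(x,\cdot),$$
where $\Lip$ is the Lipschitz constant. Note that $\spn(Q_{\min}-Q'_{\min})\le\spn(Q-Q')$.

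\section{Mean-field games and mean-field equilibria}\label{model}

The state space $\sX$ is Polish. The action space $\sA\subset\R^d$ is compact and is normalized so that $0\in\sA$ and $\diam\sA\le1$. When the population has distribution $\mu\in\P(\sX)$, an agent who takes action $a$ in state $x$ pays $c(x,a,\mu)$ and moves according to the stochastic kernel $p(\cdot|x,a,\mu)$. We abbreviate $c_\mu=c(\cdot,\cdot,\mu)$ and $P_\mu u(x,a)=\int u(y)\,p(dy|x,a,\mu)$.

A policy is a stochastic kernel $\pi(da|x)$, and a deterministic policy is identified with a measurable map $f:\sX\to\sA$. Let $P^\pi_\mu(\cdot|x)=\int p(\cdot|x,a,\mu)\,\pi(da|x)$. With $\mu$ held fixed, the agent minimizes one of
\begin{align}
E^\pi\biggl[\sum_{t=0}^\infty\beta^t c(x(t),a(t),\mu)\biggr],\qquad
\limsup_{T\to\infty}\frac1T E^\pi\biggl[\sum_{t=0}^{T-1}c(x(t),a(t),\mu)\biggr]. \nonumber
\end{align}
Here $\beta\in(0,1)$. We set $\beta=1$ for the average cost and treat the two criteria together.

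\begin{definition}
A \emph{mean-field equilibrium} is a pair $(\pi,\mu)$ such that $\mu P^\pi_\mu=\mu$ and $\pi$ is optimal against $\mu$ when $x(0)$ has law $\mu$.
\end{definition}

Let $\C$ be the space of bounded measurable functions on $\sX\times\sA$ that are continuous in the action. The following assumption is in force throughout.

\begin{assumption}\label{as1}
There are constants $L_c>0$, $L_p\ge0$, $K\ge1$, and $\delta\in(0,1)$ such that the following hold for all $x,a,b,\mu,\nu$.
\begin{itemize}
\item[(a)] We have $c_\mu\in\C$ and $\max\{\|c_\mu-c_\nu\|_\infty,[c_\mu-c_\nu]\}\le L_c\|\mu-\nu\|$.
\item[(b)] The transition probability satisfies
\begin{align}
&\|p(\cdot|x,a,\mu)-p(\cdot|x,b,\nu)\|\le K|a-b|+L_p\|\mu-\nu\|,\nonumber\\
&\|p(\cdot|x,a,\mu)-p(\cdot|x,b,\mu)-p(\cdot|x,a,\nu)+p(\cdot|x,b,\nu)\|\le L_p|a-b|\,\|\mu-\nu\|.\nonumber
\end{align}
\item[(c)] There is a measure $\psi$ of mass $\delta$ with $p(\cdot|x,a,\mu)\ge\psi$, and $L_p\le\delta/2$.
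\end{itemize}
\end{assumption}

Nothing is assumed convex. The constants $L_c$ and $L_p$ measure only the interaction, and they are unaffected when a function in $\C$ is added to the cost. By (a), the number $M=\sup_\mu\spn(c_\mu)$ is finite.

\section{Value Iteration Algorithm}\label{vi}

For $Q\in\C$ and $\mu\in\P(\sX)$, define
\begin{align}
H_1(Q,\mu)=
\begin{cases}
c_\mu+\beta P_\mu Q_{\min}, & \beta<1,\\
c_\mu+(P_\mu-\psi)Q_{\min}, & \beta=1,
\end{cases}\nonumber
\end{align}
where $\psi u=\int u\,d\psi$. The map $H_1(\cdot,\mu)$ is a contraction of $(\C,\|\cdot\|_\infty)$, with modulus $\gamma=\beta$ in the first case and $\gamma=1-\delta$ in the second. Let $Q_\mu$ be its fixed point and let $V_\mu=(Q_\mu)_{\min}$.

A policy is \emph{greedy} for $Q$ if, for every $x$, it is concentrated on the minimizers of $Q(x,\cdot)$. The lexicographically smallest minimizer is a measurable greedy policy. Policies that are greedy for $Q_\mu$ are optimal against $\mu$ \cite[Chapters 4 and 5]{HL96}. If $\mu P_\mu^\pi=\mu$, integrating the fixed-point equation shows that the excess cost of $\pi$ is a positive multiple of $\iint(Q_\mu-V_\mu)\,d\pi\,d\mu$. Hence, up to changing $\pi$ on a $\mu$-null set, the equilibria are the pairs in which $\pi$ is greedy for $Q_\mu$ and $\mu P^\pi_\mu=\mu$.

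The algorithm below is that of \cite{AKS20}, with arbitrary tie-breaking.

\begin{algorithm}[h!]
\caption{Value Iteration Algorithm}
\label{alg}
\begin{algorithmic}
\STATE{Choose any $(Q_0,\mu_0)\in\C\times\P(\sX)$}
\FOR{$n=0,1,2,\ldots$}
\STATE{$Q_{n+1}=H_1(Q_n,\mu_n)$}
\STATE{Choose any deterministic policy $f_n$ that is greedy for $Q_{n+1}$}
\STATE{$\mu_{n+1}=\mu_nP^{f_n}_{\mu_n}$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{solves}
Value iteration \emph{solves} the game if the following hold.
\begin{itemize}
\item[(i)] There is a deterministic equilibrium $(f_*,\mu_*)$. Every equilibrium has state distribution $\mu_*$ and agrees with $f_*$ $\mu_*$-almost everywhere.
\item[(ii)] In every run of Algorithm~\ref{alg}, $Q_n$ converges uniformly and geometrically to $Q_*=Q_{\mu_*}$, and
$$\max\Bigl\{\|\mu_n-\mu_*\|,\int|f_n-f_*|\,d\mu_*\Bigr\}\le\Bigl(1-\frac\delta4\Bigr)^n\Bigl(1+\frac{\spn(Q_0-Q_*)}{L_c}\Bigr).$$
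\end{itemize}
\end{definition}

\subsection{Margin Condition}\label{margin}

This subsection is deterministic. Fix numbers $R\ge\sup_\mu\spn((c_\mu)_{\min})$ and $0<\eps\le\delta^2/(20K^2)$, and put
\begin{align}
\lambda=L_c+\frac{L_pR}{\delta},\qquad \Lambda=\frac{3K\lambda}{\delta},\qquad\Gamma=\frac\eps\lambda. \label{constants}
\end{align}
Then $K\Gamma\Lambda\le\delta/4$. We begin with the sensitivity of the two updates.

\begin{lemma}\label{basic}
Let $Q\in\C$, $\mu,\nu\in\P(\sX)$, and $Q^+=H_1(Q,\nu)$. Then
\begin{align}
Q^+-Q_\mu=G+\beta(P_\nu-\psi)(Q_{\min}-V_\mu)+\text{const}, \label{decomp}
\end{align}
where $G=H_1(Q_\mu,\nu)-Q_\mu$ satisfies $\max\{\|G\|_\infty,[G]\}\le\lambda\|\nu-\mu\|$. Moreover,
\begin{align}
\spn(Q^+-Q_\mu)&\le(1-\delta)\spn(Q-Q_\mu)+2\lambda\|\nu-\mu\|, \label{span}\\
[Q^+-Q_\mu]&\le K\spn(Q-Q_\mu)+\lambda\|\nu-\mu\|, \label{lip}\\
[Q_\nu-Q_\mu]&\le\Lambda\|\nu-\mu\|. \label{sens}
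\end{align}
For $\alpha,\alpha'\in\P(\sX)$, a policy $\pi$, and a deterministic policy $f$,
\begin{align}
\|\alpha'P^\pi_\nu-\alpha P^f_\mu\|&\le(1-\delta)\|\alpha'-\alpha\|+\frac\delta2\|\nu-\mu\|\nonumber\\
&\quad+K\iint|a-f(x)|\,\pi(da|x)\,\alpha(dx). \label{pop}
\end{align}
\end{lemma}

\begin{proof}
The kernel $P_\nu-\psi$ is nonnegative and has mass $1-\delta$. Together with Assumption~\ref{as1}-(b), this gives $\spn(P_\nu u)\le(1-\delta)\spn(u)$ and $[P_\nu u]\le K\spn(u)$. In particular, $\spn(V_\mu)\le R+(1-\delta)\spn(V_\mu)$, so $\spn(V_\mu)\le R/\delta$. The bounds on $G=c_\nu-c_\mu+\beta(P_\nu-P_\mu)V_\mu$ now follow from Assumption~\ref{as1}-(a),(b).

Identity (\ref{decomp}) is immediate and implies (\ref{span}) and (\ref{lip}). For $Q=Q_\nu$, inequality (\ref{span}) gives $\spn(Q_\nu-Q_\mu)\le2\lambda\|\nu-\mu\|/\delta$, and then (\ref{lip}) gives (\ref{sens}). For (\ref{pop}), write the difference as $(\alpha'-\alpha)P^\pi_\nu+\alpha(P^\pi_\nu-P^f_\mu)$ and use Assumption~\ref{as1}-(b),(c).
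\end{proof}

For a continuous $q:\sA\to\R$ and $r\ge0$, let
$$\sA(q,r)=\{a\in\sA:\ q(a)\le q(b)+r|a-b|\ \text{for all }b\in\sA\}.$$
The set $\sA(q,0)$ consists of the minimizers of $q$. If $\Lip(q'-q)\le s$, then $\sA(q',r)\subset\sA(q,r+s)$. The diameter of $\sA(q,r)$ is upper semicontinuous in $(q,r)$, and hence measurable.

A \emph{greedy pair} $(\mu,f)$ consists of $\mu\in\P(\sX)$ and a deterministic policy $f$ that is greedy for $Q_\mu$. Its \emph{induced distribution} is the unique invariant law of $P^f_\mu$, namely
\begin{align}
\hmu=\sum_{n\ge0}\psi\,(P^f_\mu-\psi)^n. \label{series}
\end{align}
Its \emph{margin function} is
$$\omega(r)=\int\diam\sA(Q_\mu(x,\cdot),r)\,\hmu(dx)\in[0,1].$$
Suppose that $f'$ is greedy for some $Q'$ with $[Q'-Q_\mu]\le s$, and let $\hat\nu$ be the invariant law of $P^{f'}_\nu$. Both $f(x)$ and $f'(x)$ lie in $\sA(Q_\mu(x,\cdot),s)$, so (\ref{pop}) yields
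\begin{align}
\|\hat\nu-\hmu\|\le\frac12\|\nu-\mu\|+\frac K\delta\,\omega(s). \label{inv}
\end{align}

\begin{definition}
For $r\ge0$, a greedy pair $(\mu,f)$ is \emph{$r$-stable} if
$$\|\hmu-\mu\|\le\frac{16K\Gamma r}{\delta}\qquad\text{and}\qquad\omega(s)\le\Gamma(s+2r)\quad\text{for all }s\ge0.$$
It is \emph{$r$-critical} if, in addition, $r>0$ and $\omega(r)\ge\Gamma r/2$. This forces $r\le2/\Gamma$.
\end{definition}

A $0$-stable pair is an equilibrium that satisfies the margin condition $\omega(s)\le\Gamma s$. The algorithm contracts distances to such a point, even if it is discontinuous elsewhere.

\begin{lemma}\label{conv}
If a $0$-stable pair $(\mu_*,f_*)$ exists, then value iteration solves the game.
\end{lemma}

\begin{proof}
Let $(\pi,\nu)$ be an equilibrium with $\pi$ greedy for $Q_\nu$. By (\ref{sens}) and (\ref{pop}),
$$\|\nu-\mu_*\|\le(1-\delta/2+K\Gamma\Lambda)\|\nu-\mu_*\|,$$
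so $\nu=\mu_*$. Since $\omega(0)=0$, the minimizer of $Q_*(x,\cdot)$ is unique $\mu_*$-almost everywhere. This proves (i).

Put $u_n=\|\mu_n-\mu_*\|$ and $v_n=\spn(Q_n-Q_*)$. By (\ref{lip}) and the margin condition, $\int|f_n-f_*|\,d\mu_*\le\Gamma(Kv_n+\lambda u_n)$. Thus (\ref{pop}) and (\ref{span}) give
$$u_{n+1}\le(1-\delta/2)u_n+K\Gamma(Kv_n+\lambda u_n),\qquad v_{n+1}\le(1-\delta)v_n+2\lambda u_n.$$
Let $z_n=u_n+(2K^2\Gamma/\delta)v_n$. Then
$$z_{n+1}\le(1-\delta/2+5K^2\eps/\delta)z_n\le(1-\delta/4)z_n.$$
Both quantities in (ii) are at most $z_n$, and $z_0\le1+v_0/L_c$. Finally, $\|Q_{n+1}-Q_*\|_\infty\le\gamma\|Q_n-Q_*\|_\infty+\lambda u_n$, so $Q_n$ converges geometrically.
\end{proof}

\begin{remark}\label{turnpike}
For $\beta<1$, a $0$-stable pair also attracts every time-dependent equilibrium $(\pi_t,\mu_t)$ in the sense of \cite{SBR18}. The $Q$-functions of such an equilibrium are uniformly bounded and satisfy $Q^t=H_1(Q^{t+1},\mu_t)$. With $\bar u_t=\sup_{s\ge t}\|\mu_s-\mu_*\|$, inequalities (\ref{span}) and (\ref{lip}) give $[Q^t-Q_*]\le\Lambda\bar u_t$. Then (\ref{pop}) gives $\bar u_{t+1}\le(1-\delta/4)\bar u_t$.
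\end{remark}

To look for a $0$-stable pair, we use an auxiliary sequence that appears only in the analysis. Fix $\nu_0\in\P(\sX)$. Let $g_n$ be the lexicographic greedy policy for $Q_{\nu_n}$. Let $\nu_{n+1}$ and $\omega_n$ be the induced distribution and the margin function of $(\nu_n,g_n)$. Put
$$\Delta_n=\|\nu_{n+1}-\nu_n\|,\qquad\rho_n=\sup_{s\ge0}\bigl(\omega_n(s)/\Gamma-s\bigr)\in[0,1/\Gamma].$$
We call the game \emph{exceptional} if $\Delta_n<8K\Gamma\rho_n/\delta$ for some $n$. The pair $(\nu_n,g_n)$ with the least such $n$ is its \emph{witness}.

\begin{lemma}\label{alt}
A game that is not exceptional has a $0$-stable pair. The witness of an exceptional game is $r$-critical for some $r\in2^{\mathbb Z}$.
\end{lemma}

\begin{proof}
By (\ref{sens}) and (\ref{inv}),
$$\Delta_{n+1}\le\frac12\Delta_n+\frac{K\Gamma}{\delta}(\Lambda\Delta_n+\rho_n)\le\frac34\Delta_n+\frac{K\Gamma}{\delta}\rho_n.$$
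If the game is not exceptional, then $\Delta_{n+1}\le7\Delta_n/8$ and $\rho_n\to0$. Hence $\nu_n$ converges in total variation to some $\mu_*$. Let $f_*$ be a deterministic greedy policy for $Q_{\mu_*}$, and put $e_n=\|\nu_n-\mu_*\|$. Applying (\ref{inv}) at $(\nu_n,g_n)$ gives
$$\|\hmu_*-\nu_{n+1}\|\le e_n/2+K\Gamma(\Lambda e_n+\rho_n)/\delta\to0,$$
so $\hmu_*=\mu_*$. The margin function of $(\mu_*,f_*)$ satisfies
$$\omega(s)\le\omega_n(s+\Lambda e_n)+e_{n+1}\le\Gamma(s+\Lambda e_n+\rho_n)+e_{n+1}\to\Gamma s.$$

Now let $(\nu_n,g_n)$ be a witness. Then $\rho_n>0$, so there is $s\ge0$ with $\omega_n(s)\ge\Gamma(s+\rho_n/2)$. Choose $r\in2^{\mathbb Z}$ with $r/2<s+\rho_n/2\le r$. Since $\rho_n\le2r$, the pair is $r$-stable. Moreover, $\omega_n(r)\ge\omega_n(s)\ge\Gamma r/2$.
\end{proof}

We call the largest such $r$ the \emph{scale} of the witness. In the finite-dimensional families of costs considered below, $Q_\mu$ is jointly continuous in $\mu$ and the parameter, and the suprema over $s$ may be restricted to rationals. By induction and (\ref{series}), the exceptional set, the witness, and its scale are therefore Borel in the parameter.

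The last lemma of this subsection says that stable pairs are unique up to their scale, also across nearby games.

\begin{lemma}\label{close}
Consider costs $c$ and $c'$ with the same transition probability and the same constants (\ref{constants}). Suppose that their $Q$-functions satisfy $[Q'_\nu-Q_\nu]\le h$ for all $\nu$. If $(\mu,f)$ is $r$-stable for $c$ and $(\mu',f')$ is $r'$-stable for $c'$, then
$$\|\mu-\mu'\|\le\frac{72K\Gamma}{\delta}(r+r'+h).$$
\end{lemma}

\begin{proof}
Let $D=\|\mu-\mu'\|$. We have $[Q'_{\mu'}-Q_\mu]\le h+\Lambda D$. Stability and (\ref{inv}) give
$$D\le\frac{16K\Gamma}{\delta}(r+r')+\frac D2+\frac{K\Gamma}{\delta}(h+\Lambda D+2r).$$
The claim follows because $K\Gamma\Lambda/\delta\le1/4$.
\end{proof}

\subsection{Finite State Spaces}\label{sec-finite}

In this subsection, $\sX$ and $\sA$ are finite. We realize $\sA$ as the vertices of a regular simplex with unit edges, so that $K=1$ and $[Q]=\max_x\spn Q(x,\cdot)$. The cost is $c(x,a,\mu)+\xi(x,a)$, and we add the following conditions to Assumption~\ref{as1}.

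\begin{assumption}\label{as2}
\begin{itemize}
\item[]
\item[(a)] For all $x$ and $a$,
$$\sum_y\sup_{\mu\ne\nu}\frac{|p(y|x,a,\mu)-p(y|x,a,\nu)|}{\|\mu-\nu\|}\le L_p.$$
\item[(b)] The variables $\xi(x,a)$ are independent. For some $\sigma>0$ and all $u\in\R$, $s\ge0$,
$$\Prob(\xi(x,a)\ge u+s)\ge e^{-s/\sigma}\,\Prob(\xi(x,a)\ge u).$$
\end{itemize}
\end{assumption}

Condition (a) implies Assumption~\ref{as1}-(b). Condition (b) excludes atoms, and it holds for exponential, Laplace, and logistic variables with scale $\sigma$.

Fix $t\ge\sigma$ and let $\Omega=\{\xi:\|\xi_{\min}\|_\infty\le t\}$. For $\xi\in\Omega$, we apply Section~\ref{margin} with $R=M+2t$ and $\eps=\delta^2/432$. Put
$$D_r=144\Gamma r/\delta,\qquad W_r=\delta\Gamma r/4.$$
If $(\mu,f)$ is $r$-stable and $(\mu',f')$ is $r'$-stable for the same $\xi\in\Omega$, and $r'\le r$, then Lemma~\ref{close} and (\ref{sens}) give
\begin{align}
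\|\mu-\mu'\|\le D_r,\qquad[Q_\mu-Q_{\mu'}]\le\Lambda D_r=r. \label{two}
\end{align}

Let $(\mu,f)$ be $r$-stable with $r>0$. The \emph{gap} of $(x,a)$ is $Q_\mu(x,a)-V_\mu(x)$. Let $T$ be the set of states $x$ at which some $a\ne f(x)$ has gap at most $r$. Then $\omega(r)=\hmu(T)$.

The measure $\hmu$ depends on how near-ties are resolved, so we replace it by a part that does not. Define
$$\underline P(y|x)=1_{\{x\notin T\}}\Bigl(\inf_{\|\nu-\mu\|\le D_r}p(y|x,f(x),\nu)-\psi(y)\Bigr),\qquad w=\sum_{n\ge0}\psi\underline P^{\,n}.$$
We call $w$ the \emph{weight} of the pair at scale $r$. Let $\bar w_\xi(x)$ be the supremum of $w(x)$ over all $r>0$ and all $r$-stable pairs for $\xi$, with $\sup\emptyset=0$. It is a supremum of a jointly Borel function, and so is universally measurable in $\xi$.

\begin{lemma}\label{weights}
Let $\xi\in\Omega$ and $L_p\le\delta^2/576$.
\begin{itemize}
\item[(a)] We have $\sum_x\bar w_\xi(x)\le1$.
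\item[(b)] The weight of an $r$-critical pair satisfies $w(T)\ge W_r$.
\item[(c)] Let $(\mu,f)$ be $r$-stable for $\xi$, with weight $w$. Suppose that $\xi'\in\Omega$, $\xi'\ge\xi$, and $\xi'=\xi$ on the graph of $f$. Then $(\mu,f)$ is $r$-stable for $\xi'$, its gaps increase by $\xi'-\xi$, and $w\le\bar w_{\xi'}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take finitely many $r_j$-stable pairs $(\mu_j,f_j)$, and let $r_0$ be the smallest of the $r_j$. By (\ref{two}), $\|\mu_0-\mu_j\|\le D_{r_j}$ and $f_0=f_j$ outside $T_j$. Hence $\underline P_j\le P^{f_0}_{\mu_0}-\psi$, and (\ref{series}) gives $w_j\le\hmu_0$ for all $j$. Thus $\sum_x\max_jw_j(x)\le1$, which proves (a).

(b) By (\ref{series}), $w\le\hmu$. Outside $T$, the row sums of $\underline P$ are at least $1-\delta-L_pD_r$ by Assumption~\ref{as2}-(a). Taking total masses in $w=\psi+w\underline P$ gives
$$w(\sX)\ge\delta+(1-\delta)\bigl(w(\sX)-w(T)\bigr)-L_pD_r.$$
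Since $\hmu(T)\le w(T)+1-w(\sX)$, it follows that $\delta\hmu(T)\le w(T)+L_pD_r$. Finally, $\delta\hmu(T)\ge2W_r$ and $L_pD_r\le W_r$.

(c) The function $Q_\mu+\xi'-\xi$ has the same minimum over actions as $Q_\mu$, so it is the $Q$-function for $\xi'$ at $\mu$. The policy $f$ remains greedy, $\hmu$ is unchanged, and the sets of near-ties shrink at every scale. Hence the margin function does not increase and the weight does not decrease.
\end{proof}

Let $E_r$ be the event that $\|\xi\|_\infty\le t$ and the game is exceptional with scale $r$. On $E_r$, the symbols $f$, $T$, $w$ and the gaps refer to the witness. The next lemma shows that each prescribed near-tie costs a factor $4r/\sigma$, although the witness depends on all of $\xi$.

\begin{lemma}\label{shift}
Let $r\le\sigma/2$ and $L_p\le\delta^2/576$. Fix distinct states $x_1,\ldots,x_k$ and actions $a_1,\ldots,a_k$. Let $E\subset E_r$ be the event that, for every $i$, $a_i\ne f(x_i)$ and $(x_i,a_i)$ has gap at most $r$. For every continuous nondecreasing $F:[0,\infty)^\sX\to[0,\infty)$,
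$$\E\bigl[1_EF(w)\bigr]\le(4r/\sigma)^k\,\E\bigl[1_\Omega F(\bar w_\xi)\bigr].$$
\end{lemma}

\begin{proof}
Condition on all coordinates of $\xi$ except $\zeta=(\xi(x_i,a_i))_{i\le k}$. Let $B$ be the set of values of $\zeta$ for which $E$ occurs. We may assume that $B\ne\emptyset$. If $\zeta\in B$ and $\zeta'\ge\zeta$, the perturbation corresponding to $\zeta'$ lies in $\Omega$, and Lemma~\ref{weights}-(c) applies to the witness of $\zeta$.

Let $\zeta^1,\zeta^2\in B$. Both witnesses are $r$-stable for the coordinatewise maximum $\zeta'$ of $\zeta^1$ and $\zeta^2$. In that game, their gaps at $(x_i,a_i)$ lie in $\zeta_i'-\zeta^1_i+[0,r]$ and $\zeta'_i-\zeta_i^2+[0,r]$. By (\ref{two}), these gaps differ by at most $r$. Hence $|\zeta^1_i-\zeta_i^2|\le2r$, and
$$B\subset\prod_i[b_i-2r,b_i],\qquad\text{where }b_i=\sup_{\zeta\in B}\zeta_i.$$
Assumption~\ref{as2}-(b) now gives
$$\Prob(\zeta\in B)\le(e^{2r/\sigma}-1)^k\,\Prob(\zeta\ge b)\le(4r/\sigma)^k\,\Prob(\zeta\ge b).$$
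By Lemma~\ref{weights}-(c), every value of $1_\Omega F(\bar w_\xi)$ on $\{\zeta\ge b\}$ is at least every value of $F(w)$ on $B$. This proves the inequality conditionally, and we integrate over the other coordinates.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{finite}
There is an absolute constant $C$ with the following property. Let $\sX$ and $\sA$ be finite, let Assumptions~\ref{as1} and \ref{as2} hold, and let $\beta\in(0,1]$ and $t\ge\sigma$. Then value iteration solves the game with cost $c+\xi$ with probability at least
$$1-\frac{C|\sA|}{\delta^3\sigma}\Bigl(L_c+\frac{L_p(M+2t)}{\delta}\Bigr)-\Prob(\|\xi\|_\infty>t).$$
In particular, if $L_p=0$, the probability is at least $1-C|\sA|L_c/(\delta^3\sigma)$.
\end{theorem}

\begin{proof}
Put
$$\eta=\frac{16|\sA|}{\sigma\delta\Gamma}=\frac{6912\,|\sA|\,\lambda}{\delta^3\sigma}.$$
By Lemmas~\ref{conv} and \ref{alt}, it suffices to prove $\sum_{r\in2^{\mathbb Z}}\Prob(E_r)\le16\eta$. The events $E_r$ are disjoint, so we may assume $\eta\le1/2$. Then $L_p\le\delta^2/576$, because $\lambda\ge2L_p\sigma/\delta$. Also, every possible scale satisfies $r\le2/\Gamma\le\sigma/2$.

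Fix $r$, and set $q(x)=\min\{1,w(x)/W_r\}$ and $\bar q(x)=\min\{1,\bar w_\xi(x)/W_r\}$. On $E_r$, draw independent states from $T$ with law $w/w(T)$ until a state repeats. This law is bounded by $q$, by Lemma~\ref{weights}-(b). A repetition is certain. Summing over the $k$ distinct states drawn before it, and over the one that repeats, gives
$$1\le\sum_{k\ge1}k\sum_{\substack{x_1,\ldots,x_k\in T\\ \text{distinct}}}q(x_1)^2\,q(x_2)\cdots q(x_k)\qquad\text{on }E_r.$$
Each $x_i\in T$ has an action $a_i\ne f(x_i)$ with gap at most $r$. We sum over the $|\sA|^k$ choices of these actions and apply Lemma~\ref{shift}. Since $4|\sA|r/\sigma=\eta W_r$, and $\sum_x\bar q(x)\le1/W_r$ by Lemma~\ref{weights}-(a), we obtain
\begin{align}
\Prob(E_r)&\le\sum_{k\ge1}k(\eta W_r)^k\,\E\Bigl[1_\Omega\Bigl(\sum_x\bar q(x)^2\Bigr)\Bigl(\sum_x\bar q(x)\Bigr)^{k-1}\Bigr]\nonumber\\
&\le\frac{\eta}{(1-\eta)^2}\,\E\Bigl[1_\Omega\sum_x\min\Bigl\{W_r,\frac{\bar w_\xi(x)^2}{W_r}\Bigr\}\Bigr].\nonumber
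\end{align}
The numbers $W_r$ form a geometric sequence with ratio $2$. Therefore $\sum_r\min\{W_r,u^2/W_r\}\le4u$ for every $u\ge0$. Using Lemma~\ref{weights}-(a) once more gives $\sum_r\Prob(E_r)\le4\eta/(1-\eta)^2\le16\eta$.

If $L_p=0$, then $\lambda$ and the exceptional set do not depend on $t$, and we let $t\to\infty$.
\end{proof}

\begin{remark}
For exponential perturbations with mean $\sigma$ and $L_p>0$, take $t=\sigma\log(e|\sX||\sA|/L_p)$. Then $\Prob(\|\xi\|_\infty>t)\le L_p\le\lambda/\sigma$. Thus the number of states enters the bound only through a term proportional to $L_p\log|\sX|$.
\end{remark}

\begin{remark}
Suppose that $p(\cdot|x,a,\mu)\le m$ for a fixed measure $m$. Then Assumption~\ref{as2}-(b) can be replaced by independence and densities bounded by $1/\sigma$, if $C$ is multiplied by $m(\sX)$. This covers Gaussian and uniform perturbations. Indeed, $\hmu\le m$, so the proof applies with the nonrandom weights $w=\bar w_\xi=m/m(\sX)$ and $W_r=\Gamma r/(2m(\sX))$. The box in Lemma~\ref{shift} then has probability at most $(2r/\sigma)^k$.
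\end{remark}

\subsection{Polish State Spaces}\label{sec-polish}

We return to general $\sX$ and $\sA$. The perturbation now has finitely many parameters, so near-ties at different states may be perfectly correlated. In place of Assumption~\ref{as2}, we impose the following.

\begin{assumption}\label{as3}
There are a finite measure $m$ on $\sX$ and a compact set $\G\subset L^1(m)$ of functions bounded by $1$ in absolute value, such that all the measures
$$p(\cdot|x,a,\mu)\qquad\text{and}\qquad\frac{p(\cdot|x,a,\mu)-p(\cdot|x,b,\mu)}{|a-b|}\quad(a\ne b)$$
have densities in $\G$ with respect to $m$.
\end{assumption}

For example, let $\sX=\R^k$ and $x(t+1)=\Phi(x(t),a(t),\mu)+Z(t)$, where the $Z(t)$ are independent standard Gaussian vectors. Assumption~\ref{as3} and the minorization hold if $\Phi$ is bounded, measurable, and uniformly Lipschitz in $a$. Assumption~\ref{as1}-(b) holds with $L_p$ proportional to the Lipschitz constant of $\mu\mapsto\Phi(\cdot,\cdot,\mu)$ for the norm $\|\cdot\|_\infty+[\,\cdot\,]$.

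We first prove a packing inequality. It says that if a function on $\sA$ varies almost like a linear tilt, then its set of near-minimizers cannot often be large.

\begin{lemma}\label{packing}
There are $\eta_d,C_d>0$, depending only on $d$, with the following property. Let $\theta_1,\ldots,\theta_n\in[0,\sigma]^d$ and $r_1,\ldots,r_n\in(0,\sigma]$ be such that the open balls $B_i=B(\theta_i,7r_i)$ are disjoint. Let $q_i:\sA\to\R$ be continuous functions with
$$\Lip\bigl(a\mapsto q_i(a)-q_j(a)-(\theta_i-\theta_j)\cdot a\bigr)\le\eta_d|\theta_i-\theta_j|.$$
Then $\sum_ir_i^{d-1}\diam\sA(q_i,r_i)\le C_d\,\sigma^{d-1}$.
\end{lemma}

\begin{proof}
By scaling and adding constants, assume $\sigma=1$ and $q_i(0)=0$. In this proof, $C$ denotes constants that depend only on $d$. Let $J=\lceil3\sqrt d\,\rceil$ and $\eta=1/(12dJ^2)$.

A Lipschitz map from a subset of $\R^d$ into a Banach space extends to $\R^d$, with its Lipschitz constant multiplied by a factor that depends only on $d$ \cite{JLS86}. Apply this to $\theta_i\mapsto q_i-q_1-(\theta_i-\theta_1)\cdot a$, with values in the Lipschitz functions on $\sA$ that vanish at $0$. For small enough $\eta_d$, we obtain continuous functions $q_\theta$, $\theta\in\R^d$, with $q_{\theta_i}=q_i$ and
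\begin{align}
\Lip(q_{\theta+z}-q_\theta-z\cdot a)\le\eta|z|. \label{tilt}
\end{align}
Let $\phi(\theta)$ be the lexicographically smallest minimizer of $q_\theta$. It is Borel, and $|\phi|\le1$.

\emph{Step 1: $\phi$ has locally bounded variation.} Let $e_1,\ldots,e_d$ be the standard basis, $0<h\le1/J$, and $Z=\{\pm Jhe_k:k\le d\}$. Write $a=\phi(\theta)$. For $z\in Z$, (\ref{tilt}) and the minimality of $a$ give
\begin{align}
0&\le q_{\theta+z}(a)-\min q_{\theta+z}\nonumber\\
&\le z\cdot(\phi(\theta)-\phi(\theta+z))+\eta Jh\,|\phi(\theta)-\phi(\theta+z)|\eqqcolon U_z(\theta). \nonumber
\end{align}
Let $b=\phi(\theta+he_j)$, and choose $z\in Z$ with $z\cdot(a-b)\ge Jh|a-b|/\sqrt d$. Comparing $q_{\theta+z}$ with $q_{\theta+he_j}$, which $b$ minimizes, we get
$$q_{\theta+z}(a)-q_{\theta+z}(b)\ge\bigl(J/\sqrt d-1-\eta(J+1)\bigr)h|a-b|\ge h|a-b|.$$
Consequently,
\begin{align}
h\,|\phi(\theta+he_j)-\phi(\theta)|\le\sum_{z\in Z}U_z(\theta). \label{increment}
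\end{align}
Let $\chi(\theta)=e^{-|\theta|}$ and $I=\sum_j\int|\phi(\theta+he_j)-\phi(\theta)|\chi(\theta)\,d\theta<\infty$. A change of variables gives
$$\int z\cdot(\phi(\theta)-\phi(\theta+z))\chi(\theta)\,d\theta=\int z\cdot\phi(\theta)\,(\chi(\theta)-\chi(\theta-z))\,d\theta\le Ch^2.$$
Each $z\in Z$ is a sum of $J$ steps of length $h$, and a translation of length at most $1$ changes $\chi$ by a factor of at most $3$. Hence
$$\sum_{z\in Z}\int|\phi(\theta+z)-\phi(\theta)|\chi(\theta)\,d\theta\le6JI.$$
Integrating (\ref{increment}) against $\chi$ and summing over $j$ gives
$$hI\le Ch^2+6d\eta J^2hI=Ch^2+hI/2.$$
Thus $I\le Ch$ for all small $h$. It follows that the distributional derivative $D\phi$ is a measure and $|D\phi|([-7,8]^d)\le C$.

\emph{Step 2: the variation on $B_i$ controls the diameter.} Write $r=r_i$, let $\bar\phi$ be the mean of $\phi$ on $B_i$, and let $b\in\sA(q_i,r)$. Choose a unit vector $e$ with $e\cdot(\bar\phi-b)=|\bar\phi-b|$. Take $z$ with $|z-6re|<r$ and put $a=\phi(\theta_i+z)$. By (\ref{tilt}),
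$$0\ge q_{\theta_i+z}(a)-q_{\theta_i+z}(b)\ge z\cdot(a-b)-(r+\eta|z|)|a-b|.$$
Since $\eta|z|\le r$, this implies $e\cdot(a-b)\le|a-b|/2$. Therefore
$$|\bar\phi-b|\le|\bar\phi-a|+\tfrac12\bigl(|a-\bar\phi|+|\bar\phi-b|\bigr),$$
that is, $|\bar\phi-b|\le3|\phi(\theta_i+z)-\bar\phi|$. We average over $z$ and use the Poincar\'e inequality $\int_{B_i}|\phi-\bar\phi|\le Cr|D\phi|(B_i)$ \cite[Chapter 3]{AFP00}. This gives
$$r_i^{d-1}\diam\sA(q_i,r_i)\le C\,|D\phi|(B_i).$$
The balls $B_i$ are disjoint and lie in $[-7,8]^d$, so summing over $i$ completes the proof.
\end{proof}

Adding a price $z\cdot a$ to the cost does not simply tilt the $Q$-function, because the continuation value changes as well. This change can be nearly cancelled by a state cost $-z\cdot s(x)$, where $s$ approximates the policy in a weak sense. To make this precise, add to $\G$ the constant $1$ and the density of $\psi$. For a bounded scalar or vector function $u$, put
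$$\|u\|_*=\sup_{g\in\G}\Bigl|\int ug\,dm\Bigr|.$$

\begin{lemma}\label{trans}
Let $s:\sX\to\R^d$ be measurable with $|s|\le1$, and let $c'=c+z\cdot(a-s(x))$. Suppose that both games have the same constants (\ref{constants}). Let $(\mu,f)$ be $r$-stable for $c$ and $(\mu',f')$ be $r'$-stable for $c'$. If $r+r'\le|z|$ and $\max\{\|f-s\|_*,\|f'-s\|_*\}\le\tau$, then
$$[Q'_{\mu'}-Q_\mu-z\cdot a]\le C_1(\tau+\eps)|z|,$$
where $C_1$ depends only on $K$, $\delta$, and $m(\sX)$.
\end{lemma}

\begin{proof}
For every $\nu$, we have $Q'_\nu=H_1(Q'_\nu,\nu)+z\cdot(a-s)$, where $H_1$ refers to $c$. By (\ref{span}) and (\ref{lip}), $\spn(Q_\nu'-Q_\nu)\le4|z|/\delta$ and $[Q'_\nu-Q_\nu]\le5K|z|/\delta$. Lemma~\ref{close} therefore gives
$$\ell\coloneqq\lambda\|\mu'-\mu\|\le432K^2\delta^{-2}\eps|z|.$$
Let $u=V'_{\mu'}-V_\mu$. By (\ref{decomp}),
$$Q'_{\mu'}-Q_\mu=z\cdot(a-s)+G+Y,\qquad Y=\beta(P_{\mu'}-\psi)u+\text{const},$$
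where $\max\{\|G\|_\infty,[G]\}\le\ell$. Put $y=z\cdot(f-s)$ and $y'=z\cdot(f'-s)$, so that $\|y\|_*$ and $\|y'\|_*$ are at most $\tau|z|$. Evaluating the last display at $f'(x)$ and at $f(x)$ gives
\begin{align}
y'-\ell+\inf Y\le u\le y+\ell+\sup Y. \label{sandwich}
\end{align}
Integrating (\ref{sandwich}) against the nonnegative kernel $P_{\mu'}-\psi$ yields
$$\spn(Y)\le4\tau|z|+2\ell+(1-\delta)\spn(Y),$$
so $\spn(Y)\le(4\tau|z|+2\ell)/\delta$.

By (\ref{sandwich}) again, the function $v=y+\ell+\sup Y-u$ is nonnegative and
$$\int v\,dm\le2\tau|z|+m(\sX)\bigl(2\ell+\spn(Y)\bigr).$$
If $g$ is the density of a difference quotient in Assumption~\ref{as3}, then $\int g\,dm=0$ and $|g|\le1$. Hence $|\int ug\,dm|=|\int(y-v)g\,dm|\le\tau|z|+\int v\,dm$. This bounds $[Y]$, and the quantity in the lemma is at most $[G]+[Y]$.
\end{proof}

Finitely many functions $s$ suffice to approximate all policies. This gives the second main result.

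\begin{theorem}\label{polish}
Let Assumptions~\ref{as1} and \ref{as3} hold. There are a finite Borel partition $\sX_1,\ldots,\sX_N$ of $\sX$ and a constant $C$, depending only on $d$, $K$, $\psi$, $m$, and $\G$, with the following property. Let $\beta\in(0,1]$ and $\sigma>0$, and let $(\theta,\xi)$ be uniformly distributed on $[0,\sigma]^d\times[0,\sigma]^N$. Then value iteration solves the game with cost
$$c(x,a,\mu)+\theta\cdot a+\sum_{j=1}^N\xi_j1_{\sX_j}(x)$$
with probability at least
$$1-\frac C\sigma\Bigl(L_c+\frac{L_p\bigl(M+(\sqrt d+1)\sigma\bigr)}{\delta}\Bigr).$$
\end{theorem}

\begin{proof}
We apply Section~\ref{margin} to all these games with $R=M+(\sqrt d+1)\sigma$. Choose $\tau>0$ and $0<\eps\le\delta^2/(20K^2)$ with $C_1(\tau+\eps)\le\eta_d$. By Lemmas~\ref{conv} and \ref{alt}, it suffices to show that the exceptional set has probability at most $C\lambda/\sigma$. Taking $C\ge2/\eps$, we may assume that $2/\Gamma\le\sigma$.

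Since $\G$ is compact, there is a finite partition such that every $g\in\G$ is within $\tau/2$, in $L^1(m)$, of its cellwise average $\bar g$. For a deterministic policy $f$ with cellwise average $\bar f$, we have
$$\Bigl|\int(f-\bar f)g\,dm\Bigr|=\Bigl|\int f(g-\bar g)\,dm\Bigr|\le\tau/2.$$
Round the values of $\bar f$ to a finite net of the unit ball with mesh $\tau/(2m(\sX))$. This produces a finite set $\mathcal S$ of cellwise constant maps $s$ with $|s|\le1$, such that every $f$ satisfies $\|f-s\|_*\le\tau$ for some $s\in\mathcal S$.

Fix $s\in\mathcal S$, with value $s_j$ on $\sX_j$. Let $E_s$ be the Borel set of exceptional parameters in $[0,\sigma]^{d+N}$ whose witness satisfies $\|f-s\|_*\le\tau$. The substitution $\xi_j'=\xi_j+\theta\cdot s_j$ preserves volume, and $\xi'$ stays in a cube of side $(1+2\sqrt d)\sigma$. In the new variables, the perturbation is
$$\theta\cdot(a-s(x))+\sum_j\xi'_j1_{\sX_j}(x).$$

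Fix $\xi'$ and let $\Theta\subset[0,\sigma]^d$ be the corresponding section of $E_s$. Each $\theta\in\Theta$ has a witness of scale $r(\theta)\le2/\Gamma\le\sigma$. By the Vitali covering lemma, there are at most countably many $\theta_i\in\Theta$ such that, with $r_i=r(\theta_i)$, the balls $B(\theta_i,7r_i)$ are disjoint and the balls $B(\theta_i,35r_i)$ cover $\Theta$.

Let $Q^i$ and $\hmu_i$ be the $Q$-function and the induced distribution of the witness at $\theta_i$. For $i\ne j$, disjointness gives $r_i+r_j\le|\theta_i-\theta_j|$, so Lemma~\ref{trans} yields
$$[Q^i-Q^j-(\theta_i-\theta_j)\cdot a]\le\eta_d|\theta_i-\theta_j|.$$
Applying Lemma~\ref{packing} to finite subfamilies, we get, for every $x$,
$$\sum_ir_i^{d-1}\diam\sA(Q^i(x,\cdot),r_i)\le C_d\,\sigma^{d-1}.$$
We integrate this against $m$. Since $\hmu_i\le m$ and the $i$th witness is $r_i$-critical,
$$\frac\Gamma2\sum_ir_i^d\le C_d\,m(\sX)\,\sigma^{d-1}.$$
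Hence $\Theta$ has volume at most $C'm(\sX)\sigma^{d-1}\lambda/\eps$, where $C'$ depends only on $d$. Integrating over $\xi'$, summing over $s\in\mathcal S$, and dividing by $\sigma^{d+N}$ proves the theorem.
\end{proof}

Both proofs produce a $0$-stable pair. Hence, for the discounted cost, Remark~\ref{turnpike} applies with the probabilities stated in Theorems~\ref{finite} and \ref{polish}.

\subsection{Examples}\label{examples}

In both examples, $\sA=\{0,1\}$, $\sigma=1$, $\delta=1/2$, $L_p=0$, and $L_c=L\in(0,1/2]$. Other values of $\sigma$ follow by scaling the cost. The first example shows that the failure probability can have order $L_c/\sigma$ in each theorem.

\begin{example}\label{ex-sharp}
Let $\sX=\{0,1\}$, $p(1|0,a)=(1+2a)/4$, $p(1|1,a)=1/2$, and
$$c(x,a,\mu)=1+(1-x)\,a\,\bigl(L\mu(1)-1/2\bigr).$$
Let $\zeta(x,a)$ be either an independent exponential perturbation or the perturbation of Theorem~\ref{polish}. Let $V$ be the value function when action $1$ is removed at state $0$. It depends only on $\zeta(0,0)$ and $\zeta_{\min}(1)$, and $\spn(V)\le2|\zeta(0,0)-\zeta_{\min}(1)|$. Put
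$$g=\zeta(0,1)-\zeta(0,0)-\frac12+\frac\beta2\bigl(V(1)-V(0)\bigr).$$
At state $0$, action $0$ is optimal exactly when $g+L\mu(1)\ge0$, and action $1$ exactly when $g+L\mu(1)\le0$. These actions induce $\mu(1)=1/3$ and $\mu(1)=3/5$, respectively. Thus there is no deterministic equilibrium if $-3L/5<g<-L/3$.

Consider the event that $\zeta(0,0)\le1$ and $|\zeta(0,0)-\zeta_{\min}(1)|\le1/10$. Its probability is positive and does not depend on $L$. On this event, the condition on $g$ asks $\zeta(0,1)-\zeta(0,0)$ to lie in a subinterval of $[0,1]$ of length $4L/15$, where its conditional density is at least $e^{-2}$. The failure probability is therefore at least an absolute constant times $L$.
\end{example}

The second example shows that the solved games in Theorem~\ref{polish} can form a nowhere dense set, however weak the coupling is.

\begin{example}\label{ex-dense}
Let $\sX=\{1,2,\ldots\}\times\{0,1\}$, and let $(t_j)$ enumerate the rationals in $[-1,3]$. Write $z$ for the mass that $\mu$ gives to the states $(j,1)$, and define
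$$p\bigl((j',b')|(j,b),a\bigr)=2^{-j'}\Bigl(\frac14+\frac12\,1_{\{b'=a\}}\Bigr),\qquad c\bigl((j,b),a,\mu\bigr)=4+a(Lz-t_j).$$
Assumptions~\ref{as1} and \ref{as3} hold. Add the perturbation of Theorem~\ref{polish}, write $\xi(j,b)$ for its state cost, and put
$$\theta'=\theta+\frac\beta2\sum_j2^{-j}\bigl(\xi(j,1)-\xi(j,0)\bigr),\qquad u=\theta'+Lz.$$
Then $Q_\mu((j,b),1)-Q_\mu((j,b),0)=u-t_j$. Let $\nu=\sum_j2^{-j}\delta_{t_j}$. In equilibrium, the fraction $y$ of agents who choose action $1$ satisfies
$$\nu((u,\infty))\le y\le\nu([u,\infty)),\qquad\theta'=u-L/4-Ly/2.$$
These relations determine $u$ as a continuous nondecreasing function of $\theta'$. It equals $t_j$ on an interval $I_j$ of length $L2^{-j-1}$, and the union of these intervals is dense in the range of $\theta'$.

In the interior of $I_j$, agents of type $j$ must use both actions. A deterministic policy can arrange this only by separating $(j,0)$ from $(j,1)$, which yields at most two values of $\theta'$. Since $(\theta,\xi)\mapsto\theta'$ is linear and nonzero, an open dense set of parameters has no deterministic equilibrium. By Theorem~\ref{polish}, this set has measure $O(L)$.
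\end{example}

\section{Conclusion}\label{conc}

We have shown that, under minorization and the conditions of Theorem~\ref{finite} or Theorem~\ref{polish}, value iteration solves most weakly coupled mean-field games with bounded costs, without convexity or regularization. The failure probability is at most proportional to the ratio of the coupling to the size of the perturbation, and this order is optimal. The argument replaces a globally Lipschitz best response by a margin condition at a single equilibrium, and shows that a random cost supplies this condition at all scales at once. We have not treated strong coupling, unbounded costs, or undominated transition probabilities on continuous state spaces.

\end{document}
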